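# FORECASTING IN ZEROTH-ORDER OPTIMIZATION: ANALYTIC OBJECTIVES AND EXACT QUERY EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forecasting the result of an optimization can be cheaper than making any progress on it. We determine how many exact function values a forecast needs in dimension $r$. The objectives are analytic on a ball, with derivative bounds independent of $r$, and need not be convex. The outcomes include the loss after a fixed number of steps of a gradient method with continuous scalar coefficients, and the optimal value in the convex case. For every such outcome and every fixed accuracy outside a sequence tending to zero, the randomized adaptive query complexity is $\Theta(r^{1-1/n})$. The integer $n$ is the first order at which tree contractions of the derivatives at the starting point determine the outcome to that accuracy. For spectral outcomes of quadratics, the thresholds between exponents are exactly the errors of best polynomial approximation. When the derivative bounds hold globally, the expected loss after order $r$ zeroth-order steps of size order $1/r$, with or without zero-anchor ridge shrinkage, can be forecast to fixed accuracy for a vanishing fraction of the cost of the run. Among classes with positive log-convex derivative bounds, sublinear forecasting of all outcomes is possible exactly under the Denjoy–Carleman condition.

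## 1 INTRODUCTION

Zeroth-order (ZO) methods buy derivative information with function values, one direction at a time (Nesterov & Spokoiny, 2017; Malladi et al., 2023). Their users must choose among update rules and step sizes, and information about that choice also costs queries. Anonymous (2026) shows that estimation risk can rank two rules incorrectly. That work compares rules by their optimized one-step descent and identifies the cost of confirming a comparison as a remaining obstacle. The quantity that ultimately matters is the loss at the end of the run. How many function values does it take to forecast that loss?

One might expect a forecast to cost as much as the progress it describes. Consider $F(x)=\frac12\|x\|^2-w^\top x$ with a uniformly random unit vector $w\in\mathbb R^r$. After $m$ queries, any algorithm has obtained, in expectation, at most a fraction $(m+1)/r$ of the available decrease (Appendix B.1). With $o(r)$ queries it cannot find the region that gradient descent reaches in one step.

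For analytic objectives with dimension-free derivative bounds, we show that it can nevertheless forecast what happens there, and we find the exact order of the cost. Apart from a sequence of threshold accuracies, the only complexities that occur are

$$1,\quad r^{1/2},\quad r^{2/3},\quad r^{3/4},\quad\ldots$$

The reason is that a gradient method sees the objective through a countable family of numbers, such as $\|g\|^2$, $g^\top Hg$ and $\nabla^3F(0)[g,g,g]$, where $g$ and $H$ are the initial gradient and Hessian. These numbers are indexed by trees. Trees with $n$ edges become measurable at about $r^{1-1/n}$ queries. Below that budget, objectives that agree on all smaller trees can be made indistinguishable by an arbitrarily small perturbation.

**Contributions.** First, we determine the query complexity of forecasting on analytic classes, up to constants independent of dimension, for every outcome defined in Section 3 and every non-threshold accuracy (Theorem 4.1). The lower bound covers all randomized adaptive algorithms with exact real arithmetic. We compute the thresholds for spectral outcomes of quadratics, including the optimal value (Theorem 5.1).

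Second, under global derivative bounds, we forecast the expected final loss of an entire ZO run with a sublinear number of queries. This covers Raw updates and zero-anchor ridge shrinkage. No single exponent below one serves every accuracy (Theorem 6.1).

Third, we identify the regularity that makes forecasting possible. For positive log-convex derivative bounds, quasi-analyticity suffices. Without it, the loss after one gradient step already requires $\Omega(r)$ queries at some fixed accuracy (Theorem 7.1).

## 2 RELATED WORK

Lower bounds for exact function values mostly concern finding a good point (Kerger, 2026; Dorn et al., 2026). Work on guided updates uses local quantities, such as the gradient norm and its alignment with a hint, to select the next step (Cheng et al., 2021; Ryabchenko et al., 2026). The four moments of Anonymous (2026) likewise describe one step. High-dimensional learning-curve formulas describe a whole run but take the spectrum as given (Paquette et al., 2021). We charge for acquiring the information that a forecast uses.

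The closest result is that of Kong & Valiant (2018). They estimate the best achievable loss in well-conditioned linear regression from $r^{1-\Theta(1/\log(1/\varepsilon))}$ iid samples, with corresponding lower bounds. Their method combines unbiased moment estimates with polynomial approximation, and our quadratic upper bound adapts it. Related moment estimators appear in matrix sketching (Li et al., 2014). Our results identify the exponent exactly, allow adaptive queries, and cover general analytic objectives. Hayashi & Yoshida (2016) estimate quadratic minima from sampled entries, with an additive error of order $\varepsilon r^2$ under entrywise bounds.

Several tools come from earlier work. Tree expansions of gradient-type iterations are due to Butcher (1963). Trees and tensor contractions also govern low-degree analyses of spiked models (Montanari & Wein, 2022; Kunisky et al., 2024); our lower bound concerns total variation and does not restrict the estimator. The duality between moment matching and polynomial approximation follows Lepski et al. (1999). Removing adaptivity by rotation invariance is known for matrix queries (Needell et al., 2022). Our canonical form extends Householder reduction of Gaussian matrices (Dumitriu & Edelman, 2002) to a family of spiked tensors. Reconstruction from derivatives at a point goes back to Carleman (1926), and we obtain it by the separation argument behind Smolyak's lemma (Bakhvalov, 1971).

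## 3 FORECASTING FROM FUNCTION VALUES

We fix the regularity of the objective and the quantity to be forecast, then let the dimension grow.

### 3.1 Specifying objectives and outcomes

Fix $0<R<\infty$, real numbers $\mu<L$, and bounds $M_j\ge0$ for $j\ge3$. Let $\mathcal F_r$ consist of the smooth functions on the closed ball $B_R\subset\mathbb R^r$ satisfying

$$F(0)=0,\quad \|\nabla F(0)\|\le1,\quad \mu I\preceq\nabla^2F(x)\preceq LI,\quad \|\nabla^jF(x)\|\le M_j\ \ (j\ge3). \tag{1}$$

The norm of a tensor is its largest value on unit vectors. We allow $\mu<0$ and write $\mathcal F=\bigcup_r\mathcal F_r$ and $c=(\mu+L)/2$.

The class is *analytic* if, for some $A>0$ and $D\in\{2,3,\ldots,\infty\}$, we have $M_j=A^jj!$ for $j\le D$ and $M_j=0$ for $j>D$. The case $D=2$ gives quadratics. With $D=\infty$ and suitable constants, the class contains logistic losses with bounded feature vectors, shifted to vanish at zero. The class is *quasi-analytic* if $(M_j)$ is positive and log-convex and $\sum_jM_j/M_{j+1}=\infty$.

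A *$K$-step gradient method* starts at $x_0=0$ and sets

$$x_{k+1}=\operatorname{Proj}_{B_R}\Big(\sum_{i\le k}c_{ki}\nabla F(x_i)\Big). \tag{2}$$

Each scalar $c_{ki}$ is a continuous function, independent of $r$, of the values and gradient inner products seen so far. This includes momentum, norm clipping and ridge shrinkage toward past gradients. It excludes coordinatewise rules.

A *finite outcome* is a continuous function of the values and gradient inner products at $x_0,\ldots,x_K$. An *outcome* $\Phi$ is a uniform limit on $\mathcal F$ of finite outcomes. The final loss of a method is an outcome, as is the difference between the final losses of two methods. For $\mu\ge0$, so is $\min_{B_R}F$, because projected gradient descent converges at a dimension-free rate.

Let $\mathsf N_r(\Phi,\varepsilon)$ be the least number of exact function values with which a randomized adaptive algorithm estimates $\Phi(F)$ within $\varepsilon$, with probability at least $2/3$, for every $F\in\mathcal F_r$. Computation is not charged.

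### 3.2 Describing an objective by trees

For a finite tree $\mathsf t$ with $|\mathsf t|\ge1$ edges, place $\nabla^jF(0)$ at every vertex of degree $j$ and contract along the edges. Call the resulting number the *invariant* $I_{\mathsf t}(F)$. With $g=\nabla F(0)$ and $H=\nabla^2F(0)$, the invariants with at most three edges are

$$\|g\|^2,\qquad g^\top Hg,\qquad g^\top H^2g,\qquad \nabla^3F(0)[g,g,g].$$

The uncertainty that remains after order $n$ is

$$\omega_n=\tfrac12\sup\big\{|\Phi(F)-\Phi(F')|:\ F,F'\in\mathcal F,\ I_{\mathsf t}(F)=I_{\mathsf t}(F')\text{ whenever }|\mathsf t|\le n\big\}. \tag{3}$$

This sequence is nonincreasing and does not depend on a dimension.

## 4 THE EXACT COST OF A FORECAST

**Theorem 4.1** (Query exponents)**.** *For every analytic class and every outcome $\Phi$, we have $\omega_n\to0$. If $\varepsilon>\omega_1$, then $\mathsf N_r(\Phi,\varepsilon)=O(1)$. If $n\ge2$ and $\omega_n<\varepsilon<\omega_{n-1}$, then*

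$$\mathsf N_r(\Phi,\varepsilon)=\Theta\big(r^{1-1/n}\big)\qquad(r\to\infty). \tag{4}$$

*The constants depend only on the class, $\Phi$ and $\varepsilon$.*

Every $\varepsilon>0$ outside $\{\omega_n\}$ falls into exactly one of these cases. The proof has three ingredients.

### 4.1 Measuring trees with few directions

Insert an independent random estimate of the identity on every edge of a tree. The resulting contraction can be evaluated by finite differences near the origin.

**Proposition 4.2** (Estimating an invariant)**.** *Let $|\mathsf t|=n$ and $1\le m\le r$. In any class (1), there is an unbiased estimate of $I_{\mathsf t}(F)$ with variance at most $Cr^{n-1}/m^n$, where $C$ depends only on $n$ and the class. It can be computed to any prescribed precision from $2^n(nm+1)$ function values.*

Each edge multiplies a squared norm by about $r/m$, so the intermediate vectors are very inaccurate. Their errors are spread over $r$ directions, however, and the final scalar detects only one of them. This accounts for the variance $(r/m)^n/r$.

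The iterates may travel far beyond the radius of convergence of the Taylor series at zero. The invariants still determine the outcome.

**Proposition 4.3** (Trees determine outcomes)**.** *On an analytic or quasi-analytic class, every outcome is a uniform limit of continuous functions of finitely many invariants.*

Appendix A proves both propositions and the upper bounds in Theorem 4.1.

### 4.2 Why adaptive queries cannot do better

For $f\in\mathcal F_q$ and a linear isometry $Q:\mathbb R^q\to\mathbb R^r$, define the *embedded copy*

$$f^Q(x)=f(Q^\top x)+\tfrac c2\big(\|x\|^2-\|Q^\top x\|^2\big).$$

It belongs to $\mathcal F_r$. It has the same outcomes as $f$, since $f^Q(Qy)=f(y)$ and $\nabla f^Q(Qy)=Q\nabla f(y)$.

**Proposition 4.4** (Hiding everything beyond small trees)**.** *Let $n\ge2$. Suppose $f_0,f_1$ belong to an analytic class and agree on all trees with fewer than $n$ edges. For every $\delta>0$ there are random objectives $F_0,F_1$ in each large dimension $r$ with the following properties.*

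1. *With probability tending to one, $F_i\in\mathcal F_r$, and its gradient is uniformly within $\delta$ on $B_R$ of the gradient of an embedded copy of $f_i$.*
2. *For any algorithms making $o(r^{1-1/n})$ queries, the total variation distance between the transcripts under $F_0$ and $F_1$ tends to zero.*

*For $D<\infty$, the queries may be anywhere in $\mathbb R^r$.*

We embed $f_i$ at random and add a small random analytic function. By rotation invariance, $m$ queries reveal no more than the restriction to a fixed $m$-dimensional subspace. This restriction is a family of spiked Gaussian tensors.

A direct comparison with pure noise fails, because the small trees are easy to detect. We instead rotate the tensors into a canonical form in which all detectable signal occupies finitely many entries. The parameters of those entries are Lipschitz functions of the invariants, and a tree with $k$ edges enters at scale $(m^k/r^{k-1})^{1/2}$. Appendix B gives the proof.

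## 5 EXPLICIT THRESHOLDS ON QUADRATICS

For $F(x)=g^\top x+\frac12x^\top Hx$, only paths have nonzero invariants. The path with $n$ edges gives $g^\top H^{n-1}g$. Let $E_k(\varphi)$ be the error of best uniform approximation of $\varphi$ on $[\mu,L]$ by polynomials of degree at most $k$.

**Theorem 5.1** (Approximation degree gives the exponent)**.** *Let $D=2$ and let $\varphi$ be continuous on $[\mu,L]$. Then $\Phi(F)=g^\top\varphi(H)g$ is an outcome, and $\omega_n=E_{n-1}(\varphi)$ for all $n\ge1$. Thus, for $k\ge1$,*

$$E_k(\varphi)<\varepsilon<E_{k-1}(\varphi)\quad\Longrightarrow\quad \mathsf N_r(\Phi,\varepsilon)=\Theta\big(r^{k/(k+1)}\big).$$

Table 1: Forecasts on quadratics with $0<\mu<L$ and $\|g\|\le1$. Here $\Delta=\frac14(\mu^{-1}-L^{-1})$ and $\varrho=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$.

| Quantity | Accuracy | Queries |
|---|---|---|
| Optimized descent along $g$, $\lVert g\rVert^4/(2g^\top Hg)$ | $0<\varepsilon<\Delta$ | $\Theta(r^{1/2})$ |
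| Loss after $K$ unprojected gradient steps of size $\eta$ | $0<\varepsilon<\eta^{2K}\big(\frac{L-\mu}4\big)^{2K-1}$ | $\Theta(r^{1-1/(2K)})$ |
| Attainable decrease, $\frac12g^\top H^{-1}g$ | $\Delta\varrho^{n-1}<\varepsilon<\Delta\varrho^{n-2}$, $n\ge2$ | $\Theta(r^{1-1/n})$ |

The last row shows that every exponent in Theorem 4.1 occurs. For $\mu=1$ and $L=9$, the optimal value costs $\Theta(r^{2/3})$ queries at accuracy $0.1$ and $\Theta(r^{5/6})$ at accuracy $0.01$. Appendix C contains the calculations.

## 6 FORECASTING AN ENTIRE ZEROTH-ORDER RUN

A ZO run takes order $r$ steps, and its noise explores directions that a gradient method never visits. Its final loss therefore needs a separate argument.

At a point with gradient $g$, the Raw update $X$ averages $b$ independent copies of $r(g^\top u)u$, with $u$ uniform on the unit sphere, or of $(g^\top z)z$, with $z$ standard Gaussian. The zero-anchor rule of Anonymous (2026) is

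$$S=\Big(1-\frac{\lambda}{\|X\|^2+\tau^2}\Big)X,\qquad 0\le\lambda\le\tau^2. \tag{5}$$

Taking $\lambda=0$ gives Raw. Fix $b\ge1$ and $\eta,\beta,\tau_0>0$, and assume $\tau^2\ge\tau_0^2r$, which includes the scale studied there. With fresh directions at every step, set

$$x_0=0,\qquad x_{t+1}=x_t-\frac\eta rS_t,\qquad T=\lfloor\beta r\rfloor. \tag{6}$$

**Theorem 6.1** (Forecasting a run)**.** *Suppose $F$ satisfies analytic or quasi-analytic bounds (1) on all of $\mathbb R^r$.*

1. *For every $\varepsilon>0$ there is an integer $n$, independent of $F$ and $r$, such that, for large $r$, $O(r^{1-1/n})$ function values estimate $\mathbb EF(x_T)$ within $\varepsilon$ with probability at least $2/3$.*
2. *Consider Raw on quadratics with $0<\mu<L$ and $\eta<2b/L$. For every $n\ge2$ there is an $\varepsilon>0$ at which this task requires $\Omega(r^{1-1/n})$ function values.*

Taking medians raises the success probability to any fixed level. One can therefore select from any fixed list of such rules and step sizes a candidate whose expected final loss is within $2\varepsilon$ of the best. The selection uses a vanishing fraction of the queries of one run.

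The proof in Appendix D replaces blocks of steps by a gradient step and a random unit vector. These known vectors become additional leaves of the trees.

## 7 THE REGULARITY NEEDED FOR A FORECAST

A sublinear algorithm cannot inspect the region whose loss it predicts. It must rely on the rigidity of the class, and the following result identifies how much rigidity is needed.

**Theorem 7.1** (A dichotomy)**.** *Let $(M_j)$ be positive and log-convex.*

1. *If $\sum_jM_j/M_{j+1}=\infty$, then for every outcome and every $\varepsilon>0$ there is an $n$ with $\mathsf N_r(\Phi,\varepsilon)=O(r^{1-1/n})$.*
2. *If the sum is finite, the loss after one gradient step of size $\eta\in(0,R]$ has $\mathsf N_r(\Phi,\varepsilon)=\Omega(r)$ for some $\varepsilon>0$. The same holds for $\min_{B_R}F$ when $\mu\ge0$.*

For example, $M_j=j!$ permits sublinear forecasts, whereas $M_j=(j!)^{1+a}$ does not for any $a>0$. Strong convexity does not change this conclusion. The proof is in Appendix E.

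## 8 DISCUSSION AND CONCLUSION

### 8.1 Discussion

The results place local diagnostics on a scale of costs. A dimension-free budget measures the gradient norm. Curvature along the gradient costs $r^{1/2}$ queries, and each further order has its own exponent. For the outcomes and classes in Theorem 4.1, no choice of statistic, confidence interval or adaptive design improves these exponents.

The statements hold at fixed accuracy as $r$ grows. Their constants can be very large, and high-order differences require precise function values. The upper bounds extend to minibatch losses with bounded derivatives when a sample can be evaluated repeatedly (Appendix A.4), but we do not treat independent noise in each value. ReLU networks lie outside the classes considered. We leave open the threshold accuracies $\varepsilon=\omega_n$, the exact exponent at a given accuracy in Theorem 6.1, and ZO runs with historical anchors.

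### 8.2 Conclusion

On analytic objectives with dimension-free derivative bounds, outcomes of gradient methods can be forecast to fixed accuracy from a sublinear number of function values. Away from threshold accuracies the cost is $\Theta(r^{1-1/n})$, where $n$ is the first tree order that determines the outcome. Under global bounds, the same measurements compare Raw and zero-anchor shrinkage by their expected final losses before either is run.

## REFERENCES

N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

Anonymous. Shrinkage in zeroth-order optimization: Estimation risk and expected descent. Submission to ICLR 2027, 2026.

N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Computational Mathematics and Mathematical Physics*, 11, 1971.

J. C. Butcher. Coefficients for the study of Runge–Kutta integration processes. *Journal of the Australian Mathematical Society*, 3, 1963.

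T. Carleman. *Les fonctions quasi analytiques*. Gauthier-Villars, 1926.

S. Cheng, G. Wu, and J. Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. In *NeurIPS*, 2021.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *Journal of Mathematical Physics*, 43, 2002.

K. Hayashi and Y. Yoshida. Minimizing quadratic functions in constant time. In *NeurIPS*, 2016.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

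D. Kunisky, C. Moore, and A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. In *FOCS*, 2024.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. In *SODA*, 2014.

S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.

D. Needell, W. Swartworth, and D. P. Woodruff. Testing positive semidefiniteness using linear measurements. In *FOCS*, 2022.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

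C. Paquette, K. Lee, F. Pedregosa, and E. Paquette. SGD in the large: Average-case analysis, asymptotics, and stepsize criticality. In *COLT*, 2021.

A. Ryabchenko, J. Qian, and W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.

**Guide to the appendices.** Appendices A and B prove the two halves of Theorem 4.1. Appendices C, D and E prove Theorems 5.1, 6.1 and 7.1. Constants $C$ may change between lines but never depend on $r$ or $m$. We write $M_2=\max(|\mu|,|L|)$ and $M_1=1+RM_2$ for the bounds implied by (1).

## A UPPER BOUNDS

Define *tree vectors* recursively by

$$v_\bullet=g,\qquad v_{[\rho_1,\ldots,\rho_k]}=\nabla^{k+1}F(0)[v_{\rho_1},\ldots,v_{\rho_k},\,\cdot\,],$$

where $[\rho_1,\ldots,\rho_k]$ joins the rooted trees $\rho_i$ to a new root. An inner product of two tree vectors is an invariant. Conversely, removing a leaf writes every invariant with $n$ edges as $\langle g,v_\rho\rangle$, where $\rho$ has $n$ vertices.

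### A.1 Proof of Proposition 4.2

For each edge $e$, let $G_e=m^{-1}\sum_{i\le m}z_{e,i}z_{e,i}^\top$ with independent standard Gaussian vectors. Gaussian fourth moments give

$$\mathbb EG_e=I,\qquad \mathbb E\|G_ex\|^2=\Big(1+\frac{r+1}m\Big)\|x\|^2,\qquad \operatorname{Var}(x^\top G_ey)\le\frac2m\|x\|^2\|y\|^2.$$

Let $\widehat I$ be the contraction with $G_e$ inserted on each edge. It is multilinear in independent matrices, hence unbiased.

Cutting $e$ gives $\widehat I=x_e^\top G_ey_e$, where $x_e$, $y_e$ and $G_e$ are independent. Put $\Lambda=\max_{j\le n}M_j$. Apply the tensor norm bound at each vertex and the second identity on each of the other $n-1$ edges. Since $m\le r$,

$$\mathbb E\|x_e\|^2\,\mathbb E\|y_e\|^2\le\Lambda^{2(n+1)}(3r/m)^{n-1}.$$

The Efron–Stein inequality bounds the variance by the sum of the expected conditional variances over single edges. Thus

$$\operatorname{Var}\widehat I\le\frac{2n}m\,\Lambda^{2(n+1)}(3r/m)^{n-1}.$$

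To compute $\widehat I$, choose a root and work upward. A nonroot vertex of degree $j$ receives vectors $w_1,\ldots,w_{j-1}$ and sends along its parent edge $e$ the vector

$$\frac1m\sum_{i\le m}z_{e,i}\,\nabla^jF(0)[w_1,\ldots,w_{j-1},z_{e,i}].$$

The root evaluates one further mixed derivative, for a total of $nm+1$.

A mixed forward difference with spacing $s$ uses $2^j\le2^n$ values. It approximates $\nabla^jF(0)[w_1,\ldots,w_j]$ within $sM_{j+1}\sum_i\|w_i\|\prod_i\|w_i\|$. Once the Gaussian vectors are drawn, all messages have known bounds. We can therefore choose $s$ so that every query lies in $B_R$ and the total error is as small as desired. □

### A.2 Proof of Proposition 4.3

We use the Denjoy–Carleman theorem (Hörmander, 1983, Section 1.3) in the following form. Let $(M_j)$ be positive and log-convex, and consider smooth functions with $|\phi^{(j)}|\le C^{j+1}M_j$ for all large $j$. If $\sum_jM_j/M_{j+1}=\infty$, such a function on a compact interval is zero whenever its Taylor series at one point is zero. If the sum is finite, there is a nonzero compactly supported function on $\mathbb R$ with such bounds.

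**Stability.** Let $\Phi$ be a finite outcome and $\delta>0$. There is a $\delta'>0$, independent of $r$, such that

$$F\in\mathcal F_r,\quad G\in C^1(B_R),\quad G(0)=0,\quad \sup\|\nabla G-\nabla F\|\le\delta'\quad\Longrightarrow\quad|\Phi(G)-\Phi(F)|\le\delta. \tag{7}$$

Indeed, $\|\nabla G(x')-\nabla F(x)\|\le\delta'+M_2\|x'-x\|$ and $|G(x')-F(x)|\le R\delta'+M_1\|x'-x\|$. The values and inner products stay in a fixed compact set, on which the coefficients are uniformly continuous. Induction over the steps of (2) gives (7). By uniform approximation, (7) also holds for general outcomes when $G\in\mathcal F_r$.

**Reconstruction on an interval.** Let $\mathcal C$ be the set of $\phi\in C^\infty[0,1]$ with $|\phi^{(j)}|\le R^jM_{j+1}$ for all $j\ge0$. It is convex and symmetric, and it is compact in $C^\infty$ by Arzelà–Ascoli. By analyticity or Denjoy–Carleman, only the zero function in $\mathcal C$ has zero Taylor series at $0$.

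Given $\delta'>0$, compactness provides a $k$ such that $\phi\in\mathcal C$ and $\phi(0)=\cdots=\phi^{(k)}(0)=0$ imply $|\phi(1)|<\delta'$. Hence $(\delta',0,\ldots,0)$ lies outside the compact convex set

$$\{(\phi(1),\phi(0),\ldots,\phi^{(k)}(0)):\phi\in\mathcal C\}.$$

Separate them strictly by a linear functional. Its first coefficient is positive because the set contains zero. Dividing by that coefficient and using symmetry gives numbers $\gamma_0,\ldots,\gamma_k$ with

$$\Big|\phi(1)-\sum_{j\le k}\gamma_j\phi^{(j)}(0)\Big|\le\delta'\qquad(\phi\in\mathcal C).$$

**A surrogate objective.** Apply this to $\phi(s)=\langle\nabla F(sx),u\rangle$ for $x\in B_R$ and $\|u\|=1$. The polynomial

$$\widetilde F(x)=\sum_{j\le k}\frac{\gamma_j}{j+1}\nabla^{j+1}F(0)[x,\ldots,x] \tag{8}$$

then satisfies $\|\nabla\widetilde F-\nabla F\|\le\delta'$ on $B_R$, for every $F\in\mathcal F$.

Run the method on $\widetilde F$. The map $\nabla\widetilde F$ sends a linear combination of tree vectors to another such combination, with coefficients polynomial in the original ones. Values, inner products and the projection factor are continuous functions of these coefficients and of invariants. By induction, $\Phi(\widetilde F)$ is a continuous function of finitely many invariants of $F$, and this function does not depend on $r$. By (7), it approximates $\Phi(F)$ uniformly. General outcomes follow by taking uniform limits. □

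### A.3 The upper bounds in Theorem 4.1

This subsection applies to analytic and quasi-analytic classes. Proposition 4.3 immediately gives $\omega_n\to0$.

Write $I_{\le k}(F)$ for the vector of invariants with at most $k$ edges. The set $I_{\le k}(\mathcal F)$ is compact. To see this, restrict $F$ to a nonzero subspace of bounded dimension containing all tree vectors with at most $k$ vertices. The restriction remains in $\mathcal F$. By induction it has the same tree vectors of those sizes, and hence the same $I_{\le k}$. Thus $I_{\le k}(\mathcal F)$ is the continuous image of finitely many compact sets $\mathcal F_q$.

Let $\varepsilon>\omega_n$. We claim that some $\delta>0$ satisfies

$$\|I_{\le n}(F)-I_{\le n}(F')\|_\infty\le\delta\quad\Longrightarrow\quad|\Phi(F)-\Phi(F')|\le2\varepsilon. \tag{9}$$

Choose $0<\delta_0<(\varepsilon-\omega_n)/2$, an integer $k\ge n$, and a continuous $\Psi$ with $|\Phi-\Psi\circ I_{\le k}|\le\delta_0$. If (9) failed for every $\delta$, compactness would give $f,f'\in\mathcal F$ with equal $I_{\le n}$ whose $\Psi$ values differ by at least $2\varepsilon-2\delta_0$. Then $|\Phi(f)-\Phi(f')|\ge2\varepsilon-4\delta_0>2\omega_n$, contradicting (3).

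Use Proposition 4.2 with $m=\lceil C'r^{1-1/n}\rceil$ for each of the finitely many trees with at most $n$ edges, and round the estimates to a fine grid. For large $C'$, Chebyshev's inequality makes all of them accurate within $\delta/2$ with probability at least $2/3$. By (9), the objectives consistent with these estimates have outcomes in an interval of length at most $2\varepsilon$. Output its midpoint. □

### A.4 Minibatch losses

Suppose $F$ is the mean of sample losses whose derivatives of orders $1,\ldots,n+1$ are uniformly bounded, and each sample can be evaluated at several points. An invariant of the average of $B$ independent samples is a V-statistic. Its kernel is bounded by a product of tensor norms, and its mean on distinct samples is $I_{\mathsf t}(F)$. Its root mean square error is therefore $O(B^{-1/2})$, independently of $r$. Applying Proposition 4.2 to this average with a constant $B$ preserves the query exponent.

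## B LOWER BOUNDS

### B.1 Removing adaptivity

Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^r$.

**Lemma B.1.** *For every algorithm making $m\le r$ queries there is a randomized map with the following property. Whenever the law of $F$ is invariant under orthogonal transformations, the map applied to $F|_{\mathbb R^m}$ has the law of the algorithm's transcript.*

*Proof.* Fix the algorithm's random seed. We construct orthogonal matrices $O_k$, starting from $O_0=I$, whose first $k$ columns span a space containing the first $k$ queries. Take $O_{k+1}=O_kG_k$, where $G_k$ fixes $\mathbb R^k$ pointwise and is chosen from the first $k$ answers. The answer to query $x_i$, for $i\le k$, is $(F\circ O_k)(O_i^\top x_i)$. Replaying the algorithm thus recovers its transcript and $G_k$ from $(F\circ O_k)|_{\mathbb R^k}$.

It remains to show that $F\circ O_k$ has the law of $F$. Assume this for $k$. Composing $F\circ O_k$ with an independent Haar matrix $G$ fixing $\mathbb R^k$ changes neither its law nor its restriction to $\mathbb R^k$, and so does not change $G_k$. Given $F\circ O_k$, the product $GG_k$ is again Haar on this subgroup. This proves the claim for $k+1$. □

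For $F(x)=\frac12\|x\|^2-w^\top x$, count the output as one more query. The best decrease on $\mathbb R^{m+1}$ is $\frac12\sum_{i\le m+1}w_i^2$, with mean $(m+1)/(2r)$. This is the bound quoted in the introduction.

### B.2 Constructing the hard objectives

By embedding, assume that $f_0$ and $f_1$ have the same dimension $q$. For small constants $\alpha,\sigma>0$, set

$$p_i=(1-\alpha)\big(f_i-\tfrac c2\|\cdot\|^2\big),\qquad F_i(x)=\tfrac c2\|x\|^2+p_i(Q^\top x)+\Xi(x),$$

$$\Xi(x)=r^{-1/2}\sum_{j=1}^{D}\sigma^jW_j[x,\ldots,x].$$

Here $Q$ is a uniformly random isometry. The tensors $W_j\in(\mathbb R^r)^{\otimes j}$ have independent standard Gaussian entries and are not symmetrized. The law of $F_i$ is orthogonally invariant.

The functions $p_0,p_1$ still agree on trees with fewer than $n$ edges. Scaling multiplies each invariant by a common factor. Replacing a Hessian by $-cI$ suppresses a vertex of degree two and leaves a multiple of a smaller invariant.

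A $1/(2j)$-net of the unit sphere has at most $(5j)^r$ points, and $\|W_j\|$ is at most twice its maximum on $j$-tuples from this net. Hence

$$\Pr\{\|W_j\|>6j\sqrt r\}\le(5j)^{rj}e^{-9j^2r/2}\le e^{-2j^2r}.$$

The bound $\|W_j\|\le6j\sqrt r$ therefore holds for all $j$ with probability tending to one. It holds for all large $j$ almost surely, so $\Xi$ is almost surely analytic on $B_R$ for small $\sigma$. When it holds for all $j$, every $k\ge1$ and $x\in B_R$ satisfy

$$\|\nabla^k\Xi(x)\|\le k!\sum_{j\ge k}\binom jk6j\sigma^jR^{j-k}\le A^kk!\sum_{j\ge1}6j\big(\sigma(R+1/A)\big)^j.$$

The last sum tends to zero with $\sigma$, and derivatives of order above $D$ vanish.

Choose $\alpha$ small, and then $\sigma$ small. The factor $1-\alpha$ leaves room for $\Xi$ in each bound of (1). Moreover, $\nabla F_i$ is uniformly within $\delta$ of $\nabla f_i^Q$. This proves the first part of Proposition 4.4.

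### B.3 Reducing to finitely many spiked tensors

Let $m=o(r^{1-1/n})$ and $h=\sqrt{m/r}$. Increasing $m$ if necessary, we may assume

$$m\to\infty,\qquad h\to0,\qquad \sqrt m\,h^{n-1}\to0. \tag{10}$$

Drop the hypothesis index for now. Let $U\in\mathbb R^{m\times q}$ be $h^{-1}$ times the first $m$ rows of $Q$. Its law is orthogonally invariant on both sides. Every entry of $U^\top U-I$ has mean zero and variance at most $2/m$, so

$$U^\top U=I+O_P(m^{-1/2}).$$

In particular, $\|U\|\le2$ with probability tending to one.

The analytic function $F|_{\mathbb R^m}$ is determined by its Taylor series at zero. It is therefore determined by the tensors

$$Y_j=\sqrt m\,U^{\otimes j}B_j+W_j,\qquad B_j=\frac{h^{j-1}}{\sigma^jj!}\nabla^jp(0),\qquad1\le j\le D, \tag{11}$$

where $W_j$ now denotes the restriction to $\mathbb R^m$. By Lemma B.1, it suffices to show that the two laws of $Y=(Y_j)$ have total variation distance tending to zero.

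We repeatedly use that the total variation distance between two shifts of a standard Gaussian is at most the Euclidean distance between the shifts. We have $\|B_j\|_{\mathrm F}\le C^jh^{j-1}$. On $\|U\|\le2$, the signals of all orders $j\ge n$ therefore have combined norm $O(\sqrt m\,h^{n-1})$. By (10), these tensors can be replaced by independent pure noise at cost $o(1)$. From now on we keep only the orders $j\le\min(D,n-1)$.

We also need a bound for noncentral chi-square laws:

$$\operatorname{TV}\big(\chi_k^2(\nu),\chi_k^2(\nu')\big)\le|\nu-\nu'|/\sqrt k. \tag{12}$$

To prove it, write $\chi_k^2(\nu)$ as $\chi^2_{k+2P}$ with $P$ Poisson of mean $\nu/2$, and couple the two Poisson variables monotonically. Then use $\operatorname{TV}(\chi_l^2,\chi_{l+2}^2)=\frac12\mathbb E|\chi_l^2/l-1|\le(2l)^{-1/2}$ for $l\ge k$.

### B.4 Rotating to a canonical form

A *fiber* is specified by an order $j$, one free slot, and fixed indices $i_1,\ldots,i_{j-1}$ in the other slots. Varying the free index of $Y_j$ gives a vector in $\mathbb R^m$.

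We list some fibers and give them weights. Fiber number $1$ is $Y_1$, with weight $w_1=0$. A fiber whose fixed indices are the numbers of already listed fibers has weight $\sum_l(1+w_{i_l})$. List all fibers of weight at most $n-2$, in order of nondecreasing weight.

The list has a finite length $J$, independent of $r$. The fixed indices of fiber $a$ are smaller than $a$. An unlisted fiber whose fixed indices are all at most $J$ has weight at least $n-1$.

For $a=1,\ldots,J$, perform the following step. Let $y_a$ be the part of the current fiber $a$ with free index at least $a$, and put $\ell_a=\|y_a\|$. Choose, as a function of $y_a$, an orthogonal map of coordinates $a,\ldots,m$ that sends $y_a$ to $\ell_ae_a$. Apply it to $U$ and to every slot of every $Y_j$. Call the positions occupied by $y_a$ *processed*. Later steps leave their values $(\ell_a,0,\ldots,0)$ unchanged.

Let $\mathcal H_a$ be generated by the original $U$ and $y_1,\ldots,y_a$.

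**Lemma B.2.** *Given $\mathcal H_a$, the unprocessed entries after step $a$ equal the signal in (11), formed from the current $U$, plus independent standard Gaussian noise.*

*Proof.* This holds for $a=0$. A position in $y_a$ has exactly one index that is at least $a$. If an earlier fiber contained it, that index would have to occupy the free slot, and the two fibers would coincide. Thus $y_a$ consists of unprocessed entries, and conditioning on it leaves the other unprocessed noise standard Gaussian.

The new orthogonal map is $\mathcal H_a$-measurable. It preserves the span of the processed positions, because their fixed indices are smaller than $a$ and their free ranges contain $\{a,\ldots,m\}$. It therefore acts orthogonally on the complementary span and preserves its standard Gaussian law. □

Finally, apply an independent Haar transformation to coordinates $J+1,\ldots,m$, and call the result $Y^*$. The original law is invariant and $Y^*$ lies in the orbit of $Y$. Applying an independent Haar transformation of $\mathbb R^m$ to $Y^*$ thus recovers the law of $Y$. It suffices to compare the two laws of $Y^*$.

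### B.5 Approximating the canonical form by a product law

**The processed entries.** Let $u_a\in\mathbb R^q$ be row $a$ of $U$ after step $a$; later steps do not change it. Let $U_{\ge a}$ consist of rows $a,\ldots,m$ just before step $a$. For fiber $a$, define

$$d_a=B_j[u_{i_1},\ldots,u_{i_{j-1}},\cdot\,],\qquad \Gamma_a=U_{\ge a}^\top U_{\ge a}=U^\top U-\sum_{i<a}u_iu_i^\top,\qquad s_a=d_a^\top\Gamma_ad_a.$$

By Lemma B.2, $y_a=\sqrt m\,U_{\ge a}d_a+\xi_a$, with $\xi_a$ standard Gaussian given $\mathcal H_{a-1}$. Consequently,

$$\ell_a^2\mid\mathcal H_{a-1}\sim\chi^2_{m-a+1}(ms_a),\qquad u_a=\frac{\sqrt m\,\Gamma_ad_a+U_{\ge a}^\top\xi_a}{\ell_a}. \tag{13}$$

Compare this with the deterministic recursion

$$\bar d_a=B_j[\bar u_{i_1},\ldots,\bar u_{i_{j-1}},\cdot\,],\quad \bar\Gamma_a=I-\sum_{i<a}\bar u_i\bar u_i^\top,\quad \bar s_a=\bar d_a^\top\bar\Gamma_a\bar d_a,\quad \bar u_a=\frac{\bar\Gamma_a\bar d_a}{\sqrt{1+\bar s_a}}. \tag{14}$$

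Cauchy–Schwarz and induction give $0\preceq\bar\Gamma_a\preceq I$. Hence $\|\bar u_a\|\le\|\bar d_a\|\le Ch^{w_a}$, by the definition of the weights.

In (13), $\ell_a^2=m(1+s_a)+O_P(\sqrt m)$ and $U_{\ge a}^\top\xi_a=O_P(1)$. Induction over the finitely many steps yields

$$u_a=\bar u_a+O_P(m^{-1/2}),\qquad \Gamma_a=\bar\Gamma_a+O_P(m^{-1/2}). \tag{15}$$

For $a\ge2$ the fiber has order at least two, so $\|B_j\|=O(h)$ and $s_a-\bar s_a=O_P(h^2m^{-1/2})$. By (12), the conditional law of $\ell_a^2$ is within $o_P(1)$ of $\chi^2_{m-a+1}(m\bar s_a)$.

**The unprocessed entries.** Condition on $\mathcal H_J$. After the last Haar transformation, the bottom $m-J$ rows of $U$ have the law of $\Theta\Gamma_{J+1}^{1/2}$, where $\Theta$ is a uniformly random isometry from $\mathbb R^q$ to $\mathbb R^{m-J}$. The unprocessed noise remains standard Gaussian and independent of $\Theta$. All unprocessed entries have order at least two. We group them by the number of their indices that exceed $J$.

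*No large index.* There are boundedly many such entries. Their signals are $\sqrt m\,B_j[u_{i_1},\ldots,u_{i_j}]$. By (15), replacing each $u_i$ by $\bar u_i$ changes them by $O_P(h)$.

*One large index.* These entries lie in boundedly many unlisted fibers, each of weight at least $n-1$. The signal in one such fiber has norm at most

$$\sqrt m\,\|U\|\,\big\|B_j[u_{i_1},\ldots,u_{i_{j-1}},\cdot\,]\big\|=O_P\big(\sqrt m\,h^{n-1}+h\big).$$

It can be removed at cost $o_P(1)$.

*At least two large indices.* Let $\mathcal S(\Theta)$ be the signal on these entries. The chi-square divergence of their mixture law from pure noise is

$$\mathbb E\exp\langle\mathcal S(\Theta),\mathcal S(\Theta')\rangle-1,$$

where $\Theta'$ is an independent copy. Put $\Omega=\Gamma_{J+1}^{1/2}\Theta^\top\Theta'\Gamma_{J+1}^{1/2}$ and $\Sigma=\sum_{i\le J}u_iu_i^\top$. A choice of $k\ge2$ large slots in order $j$ contributes

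$$m\big\langle B_j,(\Omega^{\otimes k}\otimes\Sigma^{\otimes(j-k)})B_j\big\rangle$$

to the inner product. On $\|U\|\le2$, the total is at most $Cmh^2\|\Theta^\top\Theta'\|_{\mathrm F}^2$.

Each of the $q^2$ entries of $\Theta^\top\Theta'$ is distributed as a coordinate $\zeta$ of a uniform unit vector in $\mathbb R^{m-J}$. The moments of $(m-J)\zeta^2$ are at most those of $\chi_1^2$. By convexity of the exponential,

$$\mathbb E\exp\big(Cmh^2\|\Theta^\top\Theta'\|_{\mathrm F}^2\big)\le\mathbb E\exp(Cq^2mh^2\zeta^2)\le(1-C'h^2)^{-1/2}\to1.$$

These entries can therefore also be replaced by pure noise.

**The product law.** Couple $\ell_2,\ldots,\ell_J$ and then the unprocessed entries in sequence. The conditional distances above are bounded by one and tend to zero in probability, so their expectations tend to zero. Thus $Y^*$ is within $o(1)$ of a law under which the following are independent:

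- $\ell_1$, with its original law;
- $\ell_a^2\sim\chi^2_{m-a+1}(m\bar s_a)$ for $2\le a\le J$;
- the unprocessed entries with all indices at most $J$, each Gaussian with variance one and mean $\sqrt m\,B_j[\bar u_{i_1},\ldots,\bar u_{i_j}]$;
- all other unprocessed entries, each standard Gaussian.

### B.6 Comparing the two product laws

The law of $\ell_1=\|\sqrt m\,UB_1+W_1\|$ depends only on $\|B_1\|$. This norm is the same under both hypotheses because the one-edge invariants agree.

Form tree vectors and invariants from the retained tensors $B_j$. A tree with $k$ edges satisfies $\sum_v(\deg v-1)=k-1$, so

$$I_{\mathsf t}(B)=h^{k-1}\sigma^{-2k}\Big(\prod_v(\deg v)!\Big)^{-1}I_{\mathsf t}(p).$$

For every fixed tree these invariants are bounded, and they differ between the hypotheses by $O(h^{n-1})$. For $k<n$ they coincide, and for $k\ge n$ the displayed power of $h$ gives the bound.

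By induction in (14), each $\bar u_a$ is a finite linear combination of tree vectors. Its coefficients are obtained from finitely many invariants by addition, multiplication and the map $s\mapsto(1+s)^{-1/2}$ at nonnegative arguments. The formulas are the same under both hypotheses, and each operation is Lipschitz on bounded sets. The numbers $\bar s_a$ and $B_j[\bar u_{i_1},\ldots,\bar u_{i_j}]$ are obtained in the same way, so they differ by $O(h^{n-1})$.

By (12) and the Gaussian shift bound, the two product laws are within $O(\sqrt m\,h^{n-1})=o(1)$. This proves Proposition 4.4. For $D<\infty$ the objectives are polynomials, and the argument applies unchanged to queries anywhere in $\mathbb R^r$. □

### B.7 The lower bound in Theorem 4.1

Let $\varepsilon<\omega_{n-1}$. Choose $f_0,f_1$ that agree on trees with fewer than $n$ edges and have $|\Phi(f_0)-\Phi(f_1)|>2\varepsilon$. Apply Proposition 4.4 with a small $\delta$. By (7), with probability tending to one, $\Phi(F_0)$ and $\Phi(F_1)$ lie in two fixed intervals more than $2\varepsilon$ apart.

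A successful estimator then separates the hypotheses, so its transcripts have total variation distance at least $1/3-o(1)$. If $\mathsf N_r(\Phi,\varepsilon)/r^{1-1/n}$ tended to zero along a subsequence, this would contradict Proposition 4.4. □

## C QUADRATIC THRESHOLDS

Gradient descent with a small fixed step $\eta$ stays in $B_R$ for any prescribed number of steps, and its gradients are $(I-\eta H)^kg$. Their inner products determine the moments $g^\top H^kg$ linearly. These moments are therefore finite outcomes, and the Weierstrass theorem makes $g^\top\varphi(H)g$ an outcome.

Two quadratics agree on trees with at most $n$ edges exactly when their moments of degrees $0,\ldots,n-1$ agree. Subtracting the best approximating polynomial and using $\|g\|\le1$ gives $\omega_n\le E_{n-1}(\varphi)$.

For the reverse inequality, suppose $E_{n-1}(\varphi)>0$. The alternation theorem gives points $\theta_0<\cdots<\theta_n$ in $[\mu,L]$ at which the approximation error equals $\pm E_{n-1}(\varphi)$ with alternating signs. The divided-difference weights $\prod_{j\ne i}(\theta_i-\theta_j)^{-1}$ also alternate in sign, and they annihilate polynomials of degree below $n$.

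Normalize their positive and negative parts to probability vectors $\pi^+$ and $\pi^-$. Take $H=\operatorname{diag}(\theta_i)$ and $g_i^\pm=\sqrt{\pi_i^\pm}$. The required moments agree, while the outcomes differ by $2E_{n-1}(\varphi)$. Theorem 4.1 now gives Theorem 5.1. □

For Table 1, the first quantity is a continuous function of the first two invariants, with value zero at $g=0$. Given $\|g\|^2=s$, it ranges over $[s/(2L),s/(2\mu)]$. Hence $\omega_1=\Delta$ and $\omega_2=0$.

The second has $\varphi(\theta)=((1-\eta\theta)^{2K}-1)/(2\theta)$. This polynomial has degree $2K-1$ and leading coefficient $\eta^{2K}/2$. The least uniform norm of a monic polynomial of degree $k\ge1$ on $[\mu,L]$ is $2((L-\mu)/4)^k$, which gives the stated threshold.

The third uses Chebyshev's formula $E_k(1/\theta)=\frac12(\mu^{-1}-L^{-1})\varrho^k$ (Achieser, 1956).

## D ZEROTH-ORDER RUNS

### D.1 Moment bounds for one update

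Write $S(g)$ for the update at gradient $g$, using the same directions when two gradients are compared. The factor $q(y)=1-\lambda/(y^2+\tau^2)$ satisfies $0\le q\le1$, $|q'|\le1/\tau$ and $|yq'(y)|\le1/2$. Thus the map in (5) is $3/2$-Lipschitz. Since $X$ is linear in $g$,

$$\mathbb E\|S(g)-S(g')\|^2\le Cr\|g-g'\|^2,\qquad \mathbb E\|S(g)\|^4\le Cr^2\|g\|^4. \tag{16}$$

Let $X_*$ be the Raw update at $e_1$ and let $P=\langle X_*,e_1\rangle$. Then $P\ge0$, $\mathbb EP=1$ and $\mathbb EP^2\le3$. By symmetry,

$$\mathbb ES(g)=a(\|g\|)g,\qquad a(s)=\mathbb E[Pq(s\|X_*\|)].$$

We have $0\le a\le1$, $|sa'(s)|\le1/2$ and $|a'|\le\mathbb E[P\|X_*\|]/\tau\le C$. In particular, $g\mapsto\mathbb ES(g)$ is Lipschitz uniformly in $r$.

Let $S^\perp(g)$ be the component orthogonal to $g$, and put $v(s)=(\mathbb E\|S^\perp(se_1)\|^2/r)^{1/2}$. By (16), $v$ is uniformly Lipschitz, and $v(0)=0$.

### D.2 The upper bound in Theorem 6.1

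**Freezing the gradient.** Split the run into $K$ blocks of lengths $T_k\le\lceil T/K\rceil$, and let $r\ge K$. Let $y_t$ follow (6) with the same directions, but with the gradient evaluated at the start $t'$ of the current block.

The bounds above give $\mathbb E\|x_t\|^2,\mathbb E\|y_t\|^2\le C$ and $\mathbb E\|y_t-y_{t'}\|^2\le C/K$, with $C$ independent of $K$. Expanding one step gives

$$\mathbb E\|x_{t+1}-y_{t+1}\|^2\le(1+C/r)\,\mathbb E\|x_t-y_t\|^2+(C/r)\,\mathbb E\|y_t-y_{t'}\|^2.$$

Hence $\mathbb E\|x_T-y_T\|^2\le C/K$.

**Summing a block.** Condition on the past at the start of block $k$, with gradient $g$. The component of the increment along $g$ has mean $-\eta(T_k/r)a(\|g\|)g$ and variance $O(\|g\|^2/r)$.

The orthogonal component is a sum of independent centered vectors whose law is orthogonally invariant in $g^\perp$. Its direction is therefore uniform in $g^\perp$. Its squared length has mean $\eta^2(T_k/r)v(\|g\|)^2$. For independent updates,

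$$\mathbb E\langle S_t^\perp,S_s^\perp\rangle^2=\frac{(\mathbb E\|S^\perp\|^2)^2}{r-1}\le Cr\|g\|^4.$$

Together with (16), this bounds the variance of the squared length by

$$Cr^{-4}(T_kr^2+T_k^2r)\|g\|^4=O(\|g\|^4/r).$$

A uniform unit vector in $g^\perp$ can be coupled, within $O(r^{-1/2})$ in $L^2$, to a uniform unit vector $\xi_k\in\mathbb R^r$ independent of the past. For fixed $K$, Lipschitz continuity then shows that $y_T$ is within $o(1)$ in $L^2$ of $z_K$, where $z_0=0$ and

$$z_{k+1}=z_k-\eta\frac{T_k}r\,a(\|g_k\|)g_k+\eta\sqrt{\frac{T_k}r}\,v(\|g_k\|)\xi_k,\qquad g_k=\nabla F(z_k). \tag{17}$$

Since $|F(x)-F(y)|\le C(1+\|x\|+\|y\|)\|x-y\|$, we obtain

$$|\mathbb EF(x_T)-\mathbb EF(z_K)|\le CK^{-1/2}+o(1)$$

uniformly over the class. Fix $K$ so that this is below $\varepsilon/2$ for large $r$.

**Forecasting the blocks.** The iterates (17) stay in a ball of deterministic radius $R$, independent of $r$. Draw the vectors $\xi_k$ and allow each leaf of a tree to carry either $g$ or one of them. The proof of Proposition 4.2 applies unchanged to these marked trees.

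Run (17), with projection onto $B_R$, on the surrogate (8). Its coefficients are equicontinuous in $r$. The argument of Appendix A.2 therefore approximates $F(z_K)$, to any fixed accuracy, by a known function of boundedly many marked invariants. That function has a modulus of continuity independent of $r$.

For some $n$, it follows that $O(r^{1-1/n})$ queries estimate $F(z_K)$ within $\varepsilon/4$, with any fixed confidence. The variable $F(z_K)$ is bounded, so averaging over a constant number of independent draws of $(\xi_k)$ estimates its mean within $\varepsilon/2$. □

### D.3 The lower bound in Theorem 6.1

Consider an embedded copy of a fixed quadratic with eigenvalues $\theta_i$ and gradient coordinates $g_i$. Its Hessian equals $cI$ on the orthogonal complement. Let $d_i$ be the expected squared error of $x_t$ in eigendirection $i$, measured from the minimizer. Let $u$ be the total expected squared error on the complement.

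For both direction laws, at a point with gradient $g$,

$$\mathbb EXX^\top=b^{-1}(1+O(1/r))\|g\|^2I+O(1)gg^\top.$$

The finitely many quantities $d_i,u$ thus obey a closed linear recursion. In time $s=t/r$, it converges to

$$d_i'=-2\eta\theta_id_i,\qquad u'=-2\eta cu+\frac{\eta^2}b\Big(c^2u+\sum_i\theta_i^2d_i\Big),$$

with $d_i(0)=g_i^2/\theta_i^2$ and $u(0)=0$. Solving gives $\mathbb EF(x_T)\to\sum_ig_i^2\varphi(\theta_i)$, where

$$\varphi(\theta)=-\eta\int_0^\beta e^{-2\eta\theta s}\Big[1-\frac{\eta c}{2b}e^{-\gamma(\beta-s)}\Big]ds,\qquad \gamma=2\eta c-\frac{\eta^2c^2}b.$$

Since $\eta c<2b$, the bracket is positive. The function $\varphi$ is entire, negative on the real line, and tends to zero as $\theta\to+\infty$. It is therefore not a polynomial on $[\mu,L]$, and $E_{n-2}(\varphi)>0$.

Appendix C supplies two quadratics that agree on trees with fewer than $n$ edges and whose limiting losses differ by $2E_{n-2}(\varphi)$. Perturbing the gradient by at most $C\delta(1+\|x\|)$ changes $\mathbb EF(x_T)$ by $O(\delta)$, uniformly in $r$, by the one-step expansion in Appendix D.2. Proposition 4.4 and the testing argument of Appendix B.7 give the lower bound for every $\varepsilon<E_{n-2}(\varphi)$. □

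## E THE REGULARITY DICHOTOMY

The first part of Theorem 7.1 was proved in Appendix A.3.

For the second, let $s_*=\eta$ for the one-step loss, and let $s_*=\min(R,1/c)$ for the optimal value. The Denjoy–Carleman theorem gives a nonzero compactly supported $\psi$ with $|\psi^{(j)}|\le C^{j+1}M_j$. Dilating its argument gives $|\psi^{(j)}|\le C'M_j$.

The function is nonzero at points arbitrarily close to the left end of its support. After a translation and multiplication by a small constant, we may therefore assume that

$$\psi=0\text{ on }(-\infty,s_*/2],\qquad \psi(s_*)>0,\qquad |\psi''|\le\frac{L-\mu}2,\qquad |\psi^{(j)}|\le M_j\ \ (j\ge3).$$

For a uniformly random unit vector $w$, set

$$F_0(x)=\tfrac c2\|x\|^2-w^\top x,\qquad F_1(x)=F_0(x)-\psi(w^\top x).$$

Both belong to $\mathcal F_r$. In the first case, both gradient steps arrive at $s_*w$. In the second, $s_*w$ minimizes $F_0$ on $B_R$. In either case the two outcomes do not depend on $w$ and differ by at least $\psi(s_*)$.

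The restrictions to $B_R\cap\mathbb R^m$ coincide whenever $R^2\sum_{i\le m}w_i^2\le s_*^2/4$. By Markov's inequality and Lemma B.1, the transcripts of any $m$-query algorithm have total variation distance at most $4R^2m/(s_*^2r)$. For $\varepsilon<\psi(s_*)/2$, a successful forecast requires this distance to be at least $1/3$. Hence $m\ge s_*^2r/(12R^2)$. □
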